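# An optimal joint Berry–Esseen bound for the mean number of pairwise nucleotide differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal T_2$ be the mean proportion of pairwise differences among $n$ independent sequences of $K$ sites. Pinheiro, Pinheiro and Kiihl (2008) obtained its asymptotic normality under geometric strong mixing along the sequence, with rate $n^{-1/2}$ for fixed $K$ and $K^{-1/2}\log K$ for fixed $n$. We prove that the rate in the nondegenerate case is $(nK)^{-1/2}$, simultaneously for all $n\ge2$ and $K\ge1$. The sites need not be stationary, and their strong mixing coefficients need only be $O(g^{-a})$ at distance $g$, for some $a>2$. This is a special case of a bound which also covers degenerate and nearly degenerate kernels. Examples show that the order of the bound is attained across these regimes, and that the bound is false for $a=2$.

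## 1. Introduction

The average Hamming distance $\mathcal T_2$ between sampled DNA sequences is a basic measure of genetic diversity. It is one of the two ingredients of the neutrality test of Tajima [22]. Pinheiro, Pinheiro and Kiihl [19] based a test on $\mathcal T_2$ alone, and calibrated it by a central limit theorem in which the number of sequences $n$, the number of sites $K$, or both may grow.

The accuracy of this calibration is assessed in [19] for one index at a time. The data consist of $nK$ nucleotides, so one may hope for an error of order $(nK)^{-1/2}$. There are three obstacles. Nucleotide frequencies vary along a sequence, so stationarity cannot be assumed. The usual methods for strongly mixing sums lose at least a logarithm. Finally, the quadratic part of $\mathcal T_2$ is not negligible when $n$ is small or the frequencies are nearly uniform.

We prove a bound of order $V^{-1/2}$, where $V$ is an explicit effective size between $K$ and $2nK$. The main new step uses the independence of two sequences in place of stationarity. Given the other sequences, $\mathcal T_2$ is a weighted sum along the first one. We show that the weights for which this sum has a large characteristic function are confined to few clusters, and that the second sequence is unlikely to put the weights in any of them.

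Section 2 recalls the known rates. Section 3 states the results, and Section 4 proves the upper bound. Section 5 treats special cases and two models which establish sharpness. Section 6 concludes.

## 2. Earlier rates of convergence

For fixed $K$, the rate $n^{-1/2}$ in [19] comes from the Berry–Esseen theorem for nondegenerate $U$-statistics (see Callaert and Janssen [2] and Chen and Shao [3]). Such bounds contain a Lyapunov ratio which is at least $n^{-1/2}$, however large $K$ is. Huang et al. [11] approximate high-dimensional $U$-statistics, degenerate or not, by Gaussian quadratic forms, at the dimension-free rate $n^{-1/14}$. Central limit theorems for related Hamming statistics, with large $n$ or large $K$, are given by Pinheiro, Sen and Pinheiro [20] and by Bordin et al. [1].

For fixed $n$, $\mathcal T_2$ is a sum over sites. The rate $K^{-1/2}\log K$ in [19] is drawn from Tikhomirov [23], who treats stationary sequences. Lahiri and Sun [16] comment on the loss in this result. The rate $K^{-1/2}$ has been proved for:

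- bounded stationary uniformly mixing sequences (Rio [21]);
- weakly dependent stationary functions of independent variables (Jirak [13, 14]);
- uniformly elliptic inhomogeneous Markov chains (Dolgopyat and Hafouta [6]).

Dedecker and Rio [5] obtain this rate for stationary strongly mixing sequences in the $L^1$ distance between distribution functions. For statistics of non-stationary uniformly mixing sequences, Williams and Hafouta [24] obtain $K^{-1/2+\varepsilon}$ when the mixing exponent is large enough.

None of these results yields $(nK)^{-1/2}$ for strongly mixing sites, or even $K^{-1/2}$ when $n=2$.

## 3. A bound in both the number of sequences and the number of sites

Let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge2$, be independent copies of $\mathbf X=(X_1,\dots,X_K)\in\{1,\dots,C\}^K$, and let $\Pi_{ck}=P(X_k=c)$. Put

$$
\mathcal T_2=\frac1K\binom n2^{-1}\sum_{j<j'}\sum_{k=1}^K\mathbb I(X_{jk}\ne X_{j'k}),\qquad
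\mathcal H_K=E\mathcal T_2=1-\frac1K\sum_{k,c}\Pi_{ck}^2,
$$

$$
\sigma=\frac{nK}2\sqrt{\operatorname{Var}\mathcal T_2},\qquad
\Delta=\sup_x\left|P\left(\frac{\mathcal T_2-\mathcal H_K}{\sqrt{\operatorname{Var}\mathcal T_2}}\le x\right)-\Phi(x)\right| .
$$

Let $C_k$ be the number of categories with positive probability at site $k$. The *effective size* is

$$
V=K+n\sum_{k=1}^K\Big(\sum_{c=1}^C\Pi_{ck}^2-\frac1{C_k}\Big),\qquad\text{so that } K\le V\le 2nK .
$$

Let $\alpha(g)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over $k$, over events $F$ determined by $(X_l)_{l\le k}$, and over events $G$ determined by $(X_l)_{l\ge k+g}$. Our conditions, with constants $A,\eta>0$, are

$$
\alpha(g)\le Ag^{-a}\quad(g\ge1),\tag{3.1}
$$

$$
\mathcal H_K\ge\eta,\qquad \sigma^2\ge\eta V.\tag{3.2}
$$

We shall see that $\sigma^2=O(V)$ under (3.1). Thus (3.2) asks that the diversity does not vanish and that the variance has its natural order.

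**Theorem 1.** *Assume (3.1) with $a>2$, and (3.2). There is a constant $L$, depending only on $a,A,C,\eta$, such that for all $n\ge2$ and $K\ge1$,*

$$
\Delta\le L\,V^{-1/2}.
$$

As in [19], let $\sigma_1^2=\operatorname{Var}(K^{-1}\sum_k\Pi_{X_kk})$ be the variance of the first Hoeffding projection. Nondegeneracy, uniformly in $K$, means that $K\sigma_1^2$ is bounded below.

**Corollary 2.** *Assume (3.1) with $a>2$. With constants depending only on $a,A,C,\eta$, and on $n_0$ in (iii):*

1. *(i) If $K\sigma_1^2\ge\eta$, then $\Delta\le L(nK)^{-1/2}$.*
2. *(ii) If $\mathcal H_K\ge\eta$ and every site is uniform on its support, so that $\sigma_1=0$, then $\Delta\le LK^{-1/2}$.*
3. *(iii) If $\mathcal H_K\ge\eta$ and $n\le n_0$, then $\Delta\le LK^{-1/2}$.*
4. *(iv) Along any sequence of models satisfying (3.1) and (3.2) with fixed constants, $\Delta\to0$ if and only if $V\to\infty$.*

**Theorem 3.** *Let $C=2$. The following statements hold with absolute constants $c_0,A,\eta>0$.*

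*(a) If the sites are independent with $\Pi_{1k}=(1+\mu)/2$ and $0\le\mu\le1/5$, then (3.2) holds, $V=K(1+n\mu^2/2)$, and $\Delta\ge c_0V^{-1/2}$ for all $n\ge2$ and $K\ge1$.*

*(b) There is a stationary sequence of sites satisfying (3.1) with $a=2$, and $K\sigma_1^2\ge\eta$ for all $K$, such that $\liminf_{n\to\infty}\sqrt{nK}\,\Delta\ge c_0\log K$ for all large $K$.*

We work with the Hoeffding decomposition in vector form. For $\theta=(\theta_k)\in(\mathbb R^C)^K$, let $|\theta_k|$ and $\|\theta\|$ be Euclidean norms, and let $\|\theta\|_\infty=\max_k|\theta_k|$. For a word $x\in\{1,\dots,C\}^K$, define $\xi(x)$ by $\xi_{ck}(x)=\mathbb I(x_k=c)-\Pi_{ck}$. Write $\xi=\xi(\mathbf X)$ and $\xi^j=\xi(\mathbf X_j)$. Let $\Sigma$ be the covariance matrix of $\xi$, and put

$$
v(\theta)=\langle\theta,\Sigma\theta\rangle,\qquad \varphi(\theta)=Ee^{i\langle\theta,\xi\rangle}.
$$

Set $p_{ck}=\Pi_{ck}-1/C_k$ if $\Pi_{ck}>0$, and $p_{ck}=0$ otherwise. Then $\langle p,\xi\rangle=\langle\Pi,\xi\rangle$ almost surely, $\|p\|_\infty\le1$, $V=K+n\|p\|^2$ and $v(p)=K^2\sigma_1^2$. The number of sites at which sequences $j$ and $j'$ agree is $\langle\Pi+\xi^j,\Pi+\xi^{j'}\rangle$. Hence

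$$
W:=-\frac{nK}2(\mathcal T_2-\mathcal H_K)=\sum_j\langle p,\xi^j\rangle+Q,\qquad Q=\frac1{n-1}\sum_{j<j'}\langle\xi^j,\xi^{j'}\rangle,\tag{3.3}
$$

$$
\sigma^2=EW^2=n\,v(p)+\frac n{2(n-1)}\operatorname{tr}\Sigma^2 .\tag{3.4}
$$

The Kolmogorov distance between $W/\sigma$ and $N(0,1)$ equals $\Delta$. We write $f(t)=Ee^{itW}$.

## 4. Asymptotics of the statistic

We may assume $2<a\le3$. Put

$$
\beta=a-2,\qquad\gamma=\beta/8,\qquad\rho=\beta/128,\qquad T=V^{-1/2+4\rho}.
$$

All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$ and the threshold in the word "large", depend only on $a,A,C,\eta$. The constant $c_0>0$ may change from line to line.

For complex variables write $\operatorname{Cov}(F,G)=EFG-EF\,EG$. If $F$ depends on sites $l\le k$ and $G$ on sites $l\ge k+g$, then

$$
|\operatorname{Cov}(F,G)|\le16\,\alpha(g)\sup|F|\sup|G|\tag{4.1}
$$

(Ibragimov and Linnik [12], Section 17.2). So the operator norm of $\Sigma$ satisfies $\|\Sigma\|\lesssim1$. Since $\operatorname{tr}\Sigma=K\mathcal H_K$,

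$$
K\mathcal H_K^2/C\le\operatorname{tr}\Sigma^2\lesssim K,\qquad\sigma^2\lesssim V.\tag{4.2}
$$

We also use the inequality of Hoeffding [10]: a sum of $m$ independent $[0,1]$-valued variables deviates from its mean by $x$ or more, in a given direction, with probability at most $e^{-2x^2/m}$. Applying it coordinatewise and using Minkowski's inequality, we see that a sum $s$ of at most $n$ independent copies of $\xi$ satisfies

$$
E\|s\|^{2R}\lesssim(nK)^R\quad\text{for each fixed integer }R\ge1.\tag{4.3}
$$

### 4.1. One sequence

The first lemma is a weighted form of Tikhomirov's expansion [23]. We remove sites one distance at a time, in the manner of [21] and [5].

**Lemma 4.** *For $b,\theta\in(\mathbb R^C)^K$, let $B=\langle b,\xi\rangle$, $S=\langle\theta,\xi\rangle$ and $\tau=\|\theta\|_\infty$. Then*

$$
\big|E[Be^{iS}]-iE[BS]\,\varphi(\theta)\big|\lesssim\|b\|\,\|\theta\|\,\tau,\tag{4.4}
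$$

$$
\big|E[Be^{iS}]-\big(iE[BS]-\tfrac12E[BS^2]\big)\varphi(\theta)\big|\lesssim\|b\|\,\|\theta\|\,\tau^{1+\gamma}.\tag{4.5}
$$

*Proof.* First let $b$ be a unit vector supported on one site $k$. Define

$$
Z_r=\sum_{|l-k|=r}\langle\theta_l,\xi_l\rangle,\quad z_r=\sum_{|l-k|=r}|\theta_l|\le2\tau,\quad D_r=e^{iZ_r}-1,\quad P_r=\prod_{s\ge r}e^{iZ_s}.
$$

Call $G$ an *$s$-product of size $z$* if it is a sum of boundedly many terms $G_-G_+$, where $G_-$ depends on sites $l\le k-s$, $G_+$ depends on sites $l\ge k+s$, and $\sup|G_-|\sup|G_+|\lesssim z$. If $F$ depends on the sites within distance $r\le s$ of $k$, three applications of (4.1) give

$$
|\operatorname{Cov}(F,G)|\lesssim z\,(1+s-r)^{-a}\sup|F|.\tag{4.6}
$$

For $s=r$ this is trivial. The variable $P_r$ is an $r$-product of size $1$. The variables $Z_r$ and $D_r$ are $r$-products of size $z_r$, and $Z_r^2$ and $D_r-iZ_r$ are $r$-products of size $z_r\tau$. For the last assertion use

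$$
e^{i(x+y)}-1-i(x+y)=(e^{ix}-1)(e^{iy}-1)+(e^{ix}-1-ix)+(e^{iy}-1-iy).
$$

We have $P_r=1+\sum_{s\ge r}D_sP_{s+1}$ and $EB=0$. Therefore $E[Be^{iS}]=\sum_rE[BD_rP_{r+1}]$ and $EP_{r+1}=\varphi(\theta)-\sum_{s\le r}E[D_sP_{s+1}]$. Expanding $\operatorname{Cov}(BD_r,P_{r+1})$ in the same way gives the identity

$$
E[Be^{iS}]=\varphi(\theta)\sum_rE[BD_r]+\sum_{r,s}E[U_{rs}P_{s+1}],\tag{4.7}
$$

where $U_{rs}=\big(\mathbb I(s>r)BD_r-E[BD_r]\big)D_s$.

Put $d=1+\max(r,s)$ and $\kappa_{rs}=\mathbb I(s>r)E[BZ_rZ_s]$. Then

$$
|E[U_{rs}P_{s+1}]|+|\kappa_{rs}|\lesssim z_r\tau d^{-a}.\tag{4.8}
$$

Indeed, if $s\le2r$, apply (4.6) with $F=B$ to each expectation containing $B$. If $s>2r$, the two quantities are $\operatorname{Cov}(BD_r,D_sP_{s+1})$ and $\operatorname{Cov}(BZ_r,Z_s)$, and (4.6) applies with $s-r>s/2$.

Next, $U_{rs}$ depends on the sites within distance $s$ of $k$, and $|U_{rs}|\lesssim z_r\tau$. By (4.6),

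$$
|\operatorname{Cov}(U_{rs},P_{s+1})|\le\sum_{l>s}|\operatorname{Cov}(U_{rs},D_lP_{l+1})|\lesssim z_r\tau^2 .
$$

Also $|EP_{s+1}-\varphi(\theta)|\lesssim\tau d$. Taylor's formula and $EZ_s=0$ give $EU_{rs}=-\kappa_{rs}+O(z_r\tau^2)$. Combining these estimates with (4.8),

$$
|E[U_{rs}P_{s+1}]+\kappa_{rs}\varphi(\theta)|\lesssim z_r\tau\min(d^{-a},\tau d)\le z_r\tau^{1+\gamma}d^{-2-\beta/2},\tag{4.9}
$$

because $a-\gamma(a+1)\ge2+\beta/2$. Similarly, (4.6) and Taylor's formula give

$$
|E[B(D_r-iZ_r)]|\lesssim z_r\tau(1+r)^{-a},\qquad
|E[B(D_r-iZ_r+\tfrac12Z_r^2)]|\lesssim z_r\tau\min\big((1+r)^{-a},\tau\big).
$$

Insert these bounds in (4.7), noting that $E[BS^2]=\sum_rE[BZ_r^2]+2\sum_{r,s}\kappa_{rs}$. After summation over $s$, the left sides of (4.4) and (4.5) are bounded by constant multiples of $\tau Y_k$ and $\tau^{1+\gamma}Y_k$, where

$$
Y_k=\sum_l|\theta_l|(1+|l-k|)^{-1-\beta/2}.
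$$

For general $b$, use linearity and $\sum_k|b_k|Y_k\lesssim\|b\|\|\theta\|$. ∎

**Lemma 5.** *There is $c_1>0$ such that $\|\theta\|_\infty\|\theta\|^2\le c_1v(\theta)$ implies $|\varphi(\theta)|\le\exp(-\min(v(\theta),1)/6)$.*

*Proof.* We may assume $v=v(\theta)>0$. By (4.4), $\frac d{ds}\varphi(s\theta)=-sv\varphi(s\theta)+O(s^2\|\theta\|_\infty\|\theta\|^2)$. For small enough $c_1$, solving this equation gives

$$
|\varphi(\theta)-e^{-v/2}|\le\frac v2\int_0^1se^{-v(1-s^2)/2}\,ds=\frac{1-e^{-v/2}}2 .
$$

So $|\varphi(\theta)|\le1-(1-e^{-v/2})/2\le1-\min(v,1)/6$. ∎

### 4.2. Low frequencies

**Proposition 6.** $\displaystyle\int_0^T|f(t)-e^{-\sigma^2t^2/2}|\,\frac{dt}t\lesssim V^{-1/2}$.

*Proof.* Let $\zeta=(n-1)^{-1}\sum_{j\ge2}\xi^j$, $\theta=p+\zeta$ and $b=p+\zeta/2$. By (3.3), $W-\langle\theta,\xi^1\rangle$ does not depend on $\mathbf X_1$. By symmetry, $f'(t)=inE[\langle b,\xi^1\rangle e^{itW}]$. Moreover $\|\theta\|_\infty\le3$ and $nE\|b\|\|\theta\|\lesssim V$.

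Let $E_1$ denote integration over $\mathbf X_1$, and put

$$
\Gamma_2=nE_1[\langle b,\xi^1\rangle\langle\theta,\xi^1\rangle],\qquad
\Gamma_3=nE_1[\langle b,\xi^1\rangle\langle\theta,\xi^1\rangle^2].
$$

By (3.4), $E\Gamma_2=\sigma^2$. Applying (4.5) conditionally, we get for $t\ge0$

$$
f'(t)=-tE[\Gamma_2e^{itW}]-\frac{it^2}2E[\Gamma_3e^{itW}]+O(Vt^{2+\gamma}).\tag{4.10}
$$

*Step 1: the coefficients are concentrated.* We claim that

$$
\operatorname{Var}\Gamma_2\lesssim V,\qquad|E\Gamma_3|\lesssim V,\qquad E|\Gamma_3-E\Gamma_3|\lesssim V^{1-\beta/2}.\tag{4.11}
$$

Write $\Gamma_3=\sum_{r,s\in\mathbb Z}G_{rs}$, where

$$
G_{rs}=n\sum_kE_1\big[\langle b_k,\xi^1_k\rangle\langle\theta_{k+r},\xi^1_{k+r}\rangle\langle\theta_{k+s},\xi^1_{k+s}\rangle\big]
$$

and terms with a site outside $[1,K]$ are omitted. Let $d=1+\max(|r|,|s|)$. One of the two extreme sites is at distance at least $(d-1)/2$ from both other sites. By (4.1), each expectation is therefore a trilinear form in $(b_k,\theta_{k+r},\theta_{k+s})$ of norm $O(d^{-a})$. In particular $E|G_{rs}|\lesssim d^{-a}V$.

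Fix $j\ge2$. Put $\zeta'=\zeta-\xi^j/(n-1)$ and $y_k=|p_k|+|\zeta_k'|+1/n$. Then $y_k\lesssim1$ and $E\sum_ky_k^2\lesssim V/n$. Replacing $\zeta'$ by $\zeta$ changes the $k$th term of $G_{rs}$, including the factor $n$, by $O(d^{-a}(y_k+y_{k+r}+y_{k+s}))$. Given the other sequences, this change depends only on the sites of $\mathbf X_j$ within distance $d$ of $k$. By (4.1), the conditional variance satisfies

$$
\operatorname{Var}_jG_{rs}\lesssim d^{1-2a}\sum_ky_k^2 .
$$

The inequality $\operatorname{Var}G\le\sum_jE\operatorname{Var}_jG$ of Efron and Stein [7] yields $\operatorname{Var}G_{rs}\lesssim d^{1-2a}V$. Each value of $d$ comes from $O(d)$ pairs $(r,s)$. Hence $|E\Gamma_3|\lesssim V\sum_dd^{1-a}\lesssim V$, and

$$
E|\Gamma_3-E\Gamma_3|\lesssim V\sum_dd^{1-a}\min(1,\sqrt{d/V})\le V\sum_dd^{1-a}(d/V)^{\beta/2}\lesssim V^{1-\beta/2}.
$$

The same argument, with bilinear forms and a single offset, gives $(\operatorname{Var}\Gamma_2)^{1/2}\lesssim\sqrt V\sum_dd^{1/2-a}\lesssim\sqrt V$.

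*Step 2: integration.* Put $\psi(t)=E[(\Gamma_2-\sigma^2)e^{itW}]$ and $\mathcal R(t)=f'(t)+\sigma^2tf(t)$. By (4.10) and (4.11),

$$
|\mathcal R(t)|\lesssim t|\psi(t)|+Vt^2\big(|f(t)|+V^{-\beta/2}+t^\gamma\big),\tag{4.12}
$$

$$
|f(t)-e^{-\sigma^2t^2/2}|\le\int_0^te^{-\sigma^2(t^2-s^2)/2}|\mathcal R(s)|\,ds.\tag{4.13}
$$

Since $|\psi|\lesssim\sqrt V$ and $\sigma^2\asymp V$, the right side of (4.13) is $O(V^{-1/2}+t)$ for $t\le1$. As $T\le V^{-1/4}$, it follows that

$$
\int_{-T}^T|f|\lesssim V^{-1/2}.\tag{4.14}
$$

Let $I=\int_0^T|\psi|^2=E\big[(\Gamma_2-\sigma^2)\int_0^T\overline{\psi(t)}e^{itW}dt\big]$. By the Cauchy–Schwarz inequality,

$$
I^2\le\operatorname{Var}\Gamma_2\int_0^T\!\!\int_0^T|\psi(t)\psi(s)f(t-s)|\,ds\,dt\le\operatorname{Var}\Gamma_2\cdot I\int_{-T}^T|f| .
$$

Thus $I\lesssim V^{1/2}$. Finally,

$$
w(s):=\int_s^\infty e^{-\sigma^2(t^2-s^2)/2}\,\frac{dt}t\le\min\Big(\frac2{\sigma s},\frac1{\sigma^2s^2}\Big),
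$$

so $\int_0^\infty s^2w(s)^2ds\lesssim\sigma^{-3}$. By (4.12)–(4.14), the integral in the proposition is at most

$$
\int_0^T|\mathcal R|\,w\lesssim I^{1/2}\sigma^{-3/2}+\int_0^T|f|+TV^{-\beta/2}+T^{1+\gamma}\lesssim V^{-1/2}.
$$

For the last term we used $T^\gamma\le V^{-\gamma/4}=V^{-4\rho}$. ∎

### 4.3. Two sequences

The next estimate handles small $n$. Its counting step is the duality argument of Halász and Montgomery for large values of exponential sums (see [18]). The principle that inner products of independent sources of high entropy are well distributed is familiar from Chor and Goldreich [4].

**Proposition 7.** *There is $\varepsilon_1>0$ with the following property. For large $K$, every $\theta^0\in(\mathbb R^C)^K$ and every $u$ with $K^{-1/2}\log K\le u\le\varepsilon_1$,*

$$
E|\varphi(\theta^0+u\xi)|\lesssim\lambda:=K^{-1/2-\beta/8}.
$$

*Proof.* Put $M=\lceil\log^2K\rceil$, $g=\lceil K^{1/2-\beta/24}\rceil$ and $\ell=\lfloor K/M\rfloor-g$. Choose $M$ intervals of $\ell$ sites, called blocks, with $g$ sites between consecutive blocks. The set $G$ of remaining sites has at most $M(g+1)$ elements. For a block $J$, let $\theta_J$ agree with $\theta$ on $J$ and vanish elsewhere.

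Call site $k$ *variable* if $1-\sum_c\Pi_{ck}^2\ge\eta/2$. Call a block *rich* if it has at least $\eta\ell/6$ variable sites. Since $\mathcal H_K\ge\eta$, at least $\eta K/2$ sites are variable. For large $K$, at least $\eta K/3$ of them lie in blocks. Hence at least $\eta M/6$ blocks are rich.

*Step 1: a sequence avoids any short list.* We show that there is $c_2>0$ such that, for every rich block $J$ and every finite set $\mathcal N\subset(\mathbb R^C)^K$,

$$
P\big(v((\xi-z)_J)<c_2\ell\text{ for some }z\in\mathcal N\big)\lesssim K^{-1/2-\beta/2}+|\mathcal N|e^{-c_0\ell/\sqrt K}.\tag{4.15}
$$

Let $I$ be the set of variable sites in $J$. For $k\in I$, choose $c$ with $\operatorname{Var}\xi_{ck}\ge\eta/(2C)$, and put $R_k(\theta)=(\Sigma\theta_J)_{ck}$. Then

$$
\sum_{k\in I}R_k(\theta)^2\le\|\Sigma\|\,v(\theta_J).\tag{4.16}
$$

By (4.1), $|R_k(\xi)|\lesssim1$. Moreover,

$$
\operatorname{Cov}(R_k(\xi),\xi_{ck})=\sum_{l\in J}\sum_{c'}\Sigma_{ck,c'l}^2\ge(\eta/2C)^2,
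$$

so $\operatorname{Var}R_k(\xi)\gtrsim1$. Consequently there is $c_3>0$ such that $P(|R_k(\xi)-y|>3c_3)\ge c_3$ for every real $y$.

Let $\tilde R_k$ be the part of the sum $R_k(\xi)$ coming from sites within distance $w$ of $k$. By (4.1), we can choose a constant $w$ such that $|R_k(\xi)-\tilde R_k|\le c_3$. Put

$$
\chi_k(z)=\mathbb I\big(|\tilde R_k-R_k(z)|>2c_3\big).
$$

Then $E\chi_k(z)\ge c_3$, and $\chi_k(z)=1$ implies $|R_k(\xi-z)|>c_3$. By (4.16) and $|I|\ge\eta\ell/6$, for small enough $c_2$ the event in (4.15) implies

$$
\sum_{k\in I}\chi_k(z)\le c_3|I|/4\quad\text{for some }z\in\mathcal N.\tag{4.17}
$$

Divide $I$ into $h=\lceil\sqrt K\rceil$ classes $I_\nu$, according to rank modulo $h$. Then $\ell/\sqrt K\lesssim|I_\nu|\lesssim\sqrt K$. Let $F_\nu$ be the event that $\sum_{k\in I_\nu}\chi_k(z)\le c_3|I_\nu|/2$ for some $z\in\mathcal N$. Under (4.17) we have $\sum_\nu|I_\nu|\,\mathbb I(F_\nu)\ge|I|/2$. By Markov's inequality, (4.17) has probability at most $2\max_\nu P(F_\nu)$.

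The windows $(X_l)_{|l-k|\le w}$, $k\in I_\nu$, are at distance at least $h-2w$ from one another. Each takes at most $C^{2w+1}$ values. Summing over these values shows that making one window independent of its predecessors costs at most $C^{2w+1}\alpha(h-2w)$ in total variation. So the joint law of the windows is within $O(K^{1/2-a/2})=O(K^{-1/2-\beta/2})$ of the product law. Under the product law, Hoeffding's inequality bounds the probability of $F_\nu$ by $|\mathcal N|e^{-c_3^2|I_\nu|/2}$. This proves (4.15).

*Step 2: the exceptional weights lie near a short list.* Call two words $x,x'$ *distant* if $v((\xi(x)-\xi(x'))_J)\ge c_2\ell$ for every rich block $J$. Suppose that $x$ and $x'$ are distant and agree on $G$, and put $\theta=u(\xi(x)-\xi(x'))$. For a rich block,

$$
\|\theta_J\|_\infty\|\theta_J\|^2\le3u^3\ell,\qquad v(\theta_J)\ge c_2u^2\ell\gtrsim1 .
$$

With $\varepsilon_1=c_1c_2/3$, Lemma 5 gives $|\varphi(\theta_J)|\le e^{-c_0}$. Since $\theta$ vanishes on $G$, (4.1) yields, for large $K$,

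$$
|\varphi(\theta)|\le\prod_J|\varphi(\theta_J)|+O(Mg^{-a})\le e^{-c_0M}+O(MK^{-1-3\beta/8})\le\lambda^2/2.\tag{4.18}
$$

Let $\mathcal E=\{x:|\varphi(\theta^0+u\xi(x))|\ge\lambda\}$. Suppose that $x^1,\dots,x^N\in\mathcal E$ are pairwise distant and agree on $G$. Put $\theta^r=\theta^0+u\xi(x^r)$, and choose $\omega_r$ of modulus one with $\omega_r\varphi(\theta^r)=|\varphi(\theta^r)|$. Then

$$
N^2\lambda^2\le\Big|E\sum_r\omega_re^{i\langle\theta^r,\xi\rangle}\Big|^2\le\sum_{r,s}|\varphi(\theta^r-\theta^s)|\le N+N^2\lambda^2/2,
$$

so $N\le2\lambda^{-2}$.

For each pattern on $G$, take a maximal pairwise distant family among the words of $\mathcal E$ with that pattern. Let $\mathcal N$ consist of the vectors $\xi(x)$ of all the chosen words. Then $|\mathcal N|\le2\lambda^{-2}C^{M(g+1)}$, so

$$
\log|\mathcal N|\lesssim K^{1/2-\beta/24}\log^2K=o(\ell/\sqrt K).
$$

By maximality, $\mathbf X\in\mathcal E$ implies the event in (4.15) for some rich block. Hence $P(\mathbf X\in\mathcal E)\lesssim MK^{-1/2-\beta/2}\lesssim\lambda$. The expectation in the proposition is at most $\lambda+P(\mathbf X\in\mathcal E)$. ∎

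### 4.4. High frequencies

We use the following form of Talagrand's inequality (Klein and Rio [15], Theorem 1.2). Let $y_j$ be finitely many independent centered Euclidean vectors with $\|y_j\|\le U$. Put $Z=\|\sum_jy_j\|$ and $w=\sup_{\|z\|\le1}\sum_jE\langle z,y_j\rangle^2$. Then, for $x>0$,

$$
P(Z\le EZ-x)\le\exp\Big(-\frac{x^2}{2w+4U\,EZ+2Ux}\Big).\tag{4.19}
$$

**Proposition 8.** *Let $\varepsilon=\min(1,\varepsilon_1,c_1\eta/2)$. For large $V$ and $T\le t\le\varepsilon$, we have $|f(t)|\lesssim V^{-1/2-\beta/16}$.*

*Proof. Case 1: $t\ge K^{-1/2}V^\rho$ and $n\le V^{\rho/2}$.* Here $K\ge V^{1-\rho/2}/2$, and $u=t/(n-1)$ satisfies $K^{-1/2}\log K\le u\le\varepsilon_1$. Integrating over $\mathbf X_1$ gives

$$
|f(t)|\le E\Big|\varphi\Big(tp+u\sum_{j\ge3}\xi^j+u\xi^2\Big)\Big| .
$$

Apply Proposition 7 conditionally on $\mathbf X_3,\dots,\mathbf X_n$. We obtain $|f(t)|\lesssim K^{-1/2-\beta/8}\lesssim V^{-1/2-\beta/16}$.

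*Case 2: $t\ge K^{-1/2}V^\rho$ and $n>V^{\rho/2}$.* Since $t\le1$, we have $K\ge V^{2\rho}$. We use the symmetrization of Götze [9]. Let $m=\lfloor n/2\rfloor$ and $Y=\sum_{j>m}(\xi^j-\tilde\xi^j)$, where the $\tilde\xi^j$ are further independent copies of $\xi$. Then

$$
|f(t)|^2\le E\big|E[e^{itW}\mid\mathbf X_1,\dots,\mathbf X_m]\big|^2\le E|\varphi(\theta)|^m,\qquad\theta=\frac{tY}{n-1}.\tag{4.20}
$$

For the second inequality, expand the square using the copies. The terms of $W$ involving only the first $m$ sequences cancel, and these sequences can then be integrated separately.

Let $Z=\|\Sigma^{1/2}Y\|$. By (4.2), $EZ^2=2(n-m)\operatorname{tr}\Sigma^2\asymp nK$. By (4.3), $EZ^4\lesssim(nK)^2$. Hölder's inequality then gives $EZ\asymp\sqrt{nK}$. In (4.19) we may take $U\lesssim\sqrt K$ and $w\lesssim n$, so

$$
P(Z\le EZ/2)\le e^{-c_0\min(K,\sqrt n)}.
$$

Hoeffding's inequality gives $P(\|Y\|_\infty>n^{3/5})\lesssim Ke^{-c_0n^{1/5}}$. Outside these two events,

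$$
v(\theta)\gtrsim t^2K/n,\qquad\|\theta\|_\infty\|\theta\|^2\le K\|\theta\|_\infty^3\lesssim t^3Kn^{-6/5}.
$$

As $n$ is large, Lemma 5 applies and gives $|\varphi(\theta)|^m\le e^{-c_0\min(n,t^2K)}$. Each of $n$, $K$ and $t^2K$ is at least $V^{\rho/2}$. So (4.20) yields $|f(t)|\lesssim V^{-1}$.

*Case 3: $T\le t<K^{-1/2}V^\rho$.* Here $K\le V^{1-6\rho}$, and therefore $n\ge V^{6\rho}/2$. By (3.2), (3.4) and (4.2), for large $V$,

$$
nv(p)\ge\eta V/2\ge\eta n\|p\|^2/2 .
$$

Thus Lemma 5 applies to $tp$. Let $m=\lceil nV^{-5\rho}\rceil$. Then $m\ge V^\rho/2$ and $mt^2v(p)\ge\eta V^{3\rho}/2$, so

$$
|\varphi(tp)|^m\le e^{-c_0V^\rho},\qquad\text{while}\qquad t^2mK/n\le3V^{-3\rho}.\tag{4.21}
$$

Setting aside a group of observations is a classical device for $U$-statistics [2]. We use $R=\lceil2/\rho\rceil$ groups, to avoid high moments of $Q$. Take disjoint groups $G_1,\dots,G_R$ of $m$ sequences each, and let $G_0$ contain the other sequences. Put $s_r=\sum_{j\in G_r}\xi^j$. For $e=(r,r')$ with $0\le r\le r'\le R$, let $Q_e$ be the part of $Q$ with one index in $G_r$ and the other in $G_{r'}$. Then

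$$
f(t)=\sum_{\mathcal G}E\Big[e^{it\sum_j\langle p,\xi^j\rangle+itQ_{(0,0)}}\prod_{e\in\mathcal G}(e^{itQ_e}-1)\Big],
$$

where $\mathcal G$ runs over the boundedly many families of pairs $e\ne(0,0)$. If some $r\ge1$ occurs in no pair of $\mathcal G$, the expectation contains the factor $\varphi(tp)^m$, and is $O(e^{-c_0V^\rho})$.

Otherwise, choose a minimal subfamily $\mathcal G'$ in which all of $1,\dots,R$ occur. Its cardinality $N$ lies between $R/2$ and $R$. Each $e\in\mathcal G'$ contains an index $r(e)\ge1$ which occurs in no other member of $\mathcal G'$. Bound the factors from $\mathcal G\setminus\mathcal G'$ by $2$, and condition on all groups other than the $G_{r(e)}$. The variables $Q_e$, $e\in\mathcal G'$, are then independent.

If the second index of $e$ is $r'\ne r(e)$, the conditional second moment of $Q_e$ is $m\,v(s_{r'})/(n-1)^2$. If $e=(r(e),r(e))$, it is $O(m^2K/n^2)$. In both cases the conditional mean of $|e^{itQ_e}-1|$ is

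$$
O\Big(\frac{t\sqrt m}n\big(\sqrt{nK}+\max_r\|s_r\|\big)\Big).
$$

By (4.3) and (4.21), the term indexed by $\mathcal G$ is $O((t^2mK/n)^{N/2})=O(V^{-3\rho R/4})=O(V^{-3/2})$. ∎

### 4.5. Proof of Theorem 1

Since $\Delta\le1$, we may assume that $V$ is large. Esseen's smoothing inequality (Feller [8], Section XVI.3) gives

$$
\Delta\lesssim\int_0^\varepsilon|f(t)-e^{-\sigma^2t^2/2}|\,\frac{dt}t+\frac1{\varepsilon\sigma}.
$$

The last term is $O(V^{-1/2})$ by (3.2). The integral over $[0,T]$ is $O(V^{-1/2})$ by Proposition 6. By Proposition 8 and $\sigma T\gtrsim V^{4\rho}$, the integral over $[T,\varepsilon]$ is $O(V^{-1/2-\beta/16}\log V)$. ∎

## 5. Applications

### 5.1. The classical regimes

*Proof of Corollary 2.* (i) By (3.4), $\sigma^2\ge nv(p)\ge\eta nK\ge\eta V/2$, and (4.2) gives $V\gtrsim nK$. It remains to bound $\mathcal H_K$ from below. We have $\operatorname{Var}\Pi_{X_kk}\le1-\sum_c\Pi_{ck}^2$. Bound the covariances at distance at most $r$ by the Cauchy–Schwarz inequality, and the others by (4.1). This gives

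$$
\eta\le v(p)/K\le(2r+1)\mathcal H_K+O(r^{1-a}).
$$

A large constant $r$ yields $\mathcal H_K\gtrsim1$. So (3.2) holds with a smaller constant, and Theorem 1 applies.

(ii) and (iii). Here $V\asymp K$, and $\sigma^2\ge\eta^2K/(2C)$ by (3.4) and (4.2). Theorem 1 applies again.

(iv) Sufficiency is Theorem 1. For necessity, put $s=\sum_j\xi^j$. Since $\|\xi^j\|^2\le2K$,

$$
W\ge-\|p\|\|s\|+\frac{\|s\|^2}{2(n-1)}-2K\ge-2V .
$$

Hence $\Delta\ge\Phi(-2\sqrt{V/\eta})$. ∎

For the lower bounds we need one observation. Let $\omega\ge0$ be a nonzero smooth function with compact support in $(0,\infty)$, and put $H(y)=\int\sin(xy)\,\omega(x)\,dx$. This is an odd Schwartz function, so its standard normal mean is zero. Integration by parts gives

$$
\Big|\int\operatorname{Im}f(x/\sigma)\,\omega(x)\,dx\Big|=|EH(W/\sigma)|\le\Delta\int|H'|.\tag{5.1}
$$

### 5.2. Independent biallelic sites

*Proof of Theorem 3(a).* Put $\nu=1-\mu^2$ and $D=1+n\mu^2/2$, so that $V=KD$. The variable $2W$ is a sum of $K$ independent copies of $S_1+S_2$, where

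$$
S_1=\mu\sum_jy_j,\qquad S_2=\frac1{n-1}\sum_{j<j'}y_jy_{j'},
$$

and the $y_j+\mu$ are independent signs of mean $\mu$. We have $Ey_j^2=\nu$ and $Ey_j^3=-2\mu\nu$. Thus $\mathcal H_K=\nu/2$ and $\sigma^2\ge K\nu^2(n\mu^2+1/2)/4\ge V/10$, which gives (3.2).

If $n=2$, then $K\mathcal T_2$ is binomial and has an atom of mass at least $c_0K^{-1/2}$. This proves the claim for $n=2$. If $n\ge3$, direct expansion gives

$$
E(S_1+S_2)^3=n\mu^2\nu(3\nu-2\mu^2)-\frac{6n\mu^2\nu^2}{n-1}+\frac{n(n-2)\nu^3+2n\mu^2\nu^2}{(n-1)^2}.
$$

This is $O(D)$, and it is at least $2n\mu^2+3/10$ because $\mu\le1/5$. Therefore $\kappa:=EW^3/\sigma^3\asymp V^{-1/2}$.

By Hoeffding's inequality, $S_1/\sqrt D$ and $S_2=\big((\sum y_j)^2-\sum y_j^2\big)/(2n-2)$ have exponential tails, uniformly in $n$ and $\mu$. Hence $\log Ee^{z_1S_1+z_2S_2}$ is analytic and uniformly bounded for $|z_1|\le c_0/\sqrt D$ and $|z_2|\le c_0$.

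Take $z_1=z_2=z$ with $|z|\le c_0/(2\sqrt D)$, and consider the Taylor terms of total degree at least four. By Cauchy's estimates, those containing $z_2$ add up to $O(D^{3/2}|z|^4)$. The others come from $n\log Ee^{z\mu y_1}$, and add up to $O(n\mu^4|z|^4)=O(D|z|^4)$. Put $z=ix/(2\sigma)$ and multiply by $K$. For $x$ in a fixed neighborhood of zero,

$$
\log f(x/\sigma)=-x^2/2-i\kappa x^3/6+O(x^4V^{-1/2}).
$$

So $-\operatorname{Im}f(x/\sigma)\gtrsim x^3V^{-1/2}$ on a fixed interval $(0,x_0)$. Apply (5.1) with $\omega$ supported there. ∎

### 5.3. Long conserved tracts

*Proof of Theorem 3(b).* We use a discrete version of the random cutouts of Mandelbrot [17]. Declare each integer interval $[k,k+s]$, $k\in\mathbb Z$, $s\ge0$, active with probability $1-\exp(-(1+s)^{-4})$, independently. Let $X_k=1$ if no active interval contains $k$, and $X_k=2$ otherwise. Put

$$
\Lambda(r)=\sum_{s\ge r}\frac{s-r+1}{(1+s)^4}\asymp(1+r)^{-2},\qquad\chi(r)=e^{\Lambda(r)}-1,\qquad q=e^{-\Lambda(0)}<\tfrac12 .
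$$

With probability at least $1-\Lambda(g)$, no active interval contains both $k$ and $k+g$. On that event, $(X_l)_{l\le k}$ and $(X_l)_{l\ge k+g}$ coincide with functions of disjoint families of intervals. So $\alpha(g)\le3\Lambda(g)$, and (3.1) holds with $a=2$. In particular $\|\Sigma\|\lesssim1$.

Let $y_k=\mathbb I(X_k=1)-q$. For $r,s\ge0$, inclusion–exclusion gives

$$
P(X_k=X_{k+r}=1)=q^2e^{\Lambda(r)},\qquad P(X_k=X_{k+r}=X_{k+r+s}=1)=q^3e^{\Lambda(r)+\Lambda(s)}.
$$

It follows that

$$
Ey_ky_{k+r}=q^2\chi(r)>0,\qquad Ey_ky_{k+r}y_{k+r+s}=q^3\big(\chi(r)\chi(s)-\chi(r+s)\big).
$$

Since $\langle p,\xi\rangle=-(1-2q)\sum_ky_k$, we have $v(p)\asymp K$. For large $K$ we also have

$$
E\langle p,\xi\rangle^3=6q^3(1-2q)^3\sum_{d=2}^{K-1}(K-d)(d-1)\chi(d)+O(K)\asymp K\log K .
$$

Now fix $K$ and let $n\to\infty$, with $t=x/\sigma$ and $x$ bounded. In this paragraph the error terms may depend on $K$. Since $EQ^2=O(1)$, expanding $e^{itQ}$ to first order gives

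$$
f(t)=\varphi(tp)^n+\frac{itn}2\varphi(tp)^{n-2}\sum_{c,k}\big(E\xi_{ck}e^{it\langle p,\xi\rangle}\big)^2+O(1/n).
$$

Here $E\xi e^{it\langle p,\xi\rangle}=it\Sigma p+O(t^2)$ and $\sigma^2=nv(p)+O(1)$. Therefore, uniformly for bounded $x$,

$$
\sqrt n\operatorname{Im}f(x/\sigma)\to-\frac{\kappa_K}6x^3e^{-x^2/2},\qquad\kappa_K=\frac{E\langle p,\xi\rangle^3+3\|\Sigma p\|^2}{v(p)^{3/2}}.
$$

As $\kappa_K\gtrsim K^{-1/2}\log K$ for large $K$, (5.1) completes the proof. ∎

## 6. Conclusions

For a nondegenerate kernel, an additional site improves the normal approximation of $\mathcal T_2$ in the same way as an additional sequence: the error is $O((nK)^{-1/2})$ for every shape of the data array. More generally the error is $O(V^{-1/2})$, which moves from $(nK)^{-1/2}$ to $K^{-1/2}$ as the nucleotide frequencies become uniform. The same bound controls the error in the level of a test based on the standardized statistic. Stationarity is unnecessary, and among polynomial mixing rates the condition $a>2$ is exact.

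As in [19], the sequences are assumed independent. The bounds concern standardization by the exact variance. The additional error caused by estimating that variance is not treated here, and neither is the regime $\mathcal H_K\to0$.
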